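# Approximability of System-Optimal Routing with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

We study the problem of minimizing the total travel time in a congested multicommodity network when the travel times of users with the same origin and destination may differ by a factor of at most $\varphi$. A single equilibrium computation gives such a flow whose cost exceeds that of a system optimum by at most a factor $\rho^\varphi$, the price of fairness. We prove that, for polynomial latency functions of any fixed degree with nonnegative coefficients and for every $\varphi\ge\sqrt2$, no polynomial-time algorithm has a better approximation ratio unless P = NP. This remains true when some system optimum is perfectly fair. The hardness bound extends to every standard class of latency functions containing the constants if $\varphi\ge2$, and to every such class of convex functions if $\varphi\ge(1+\sqrt5)/2$. For polynomials and smaller tolerances, our bounds differ by a factor that is below $\sqrt2$ and tends to one as the degree grows. We also show that choosing normal lengths for constrained system-optimal guidance is NP-hard, and we resolve a question of Basu et al. on the complexity of the best approximate equilibrium.

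**Keywords:** route guidance; selfish routing; price of fairness; hardness of approximation; multicommodity flows; traffic assignment

## 1. INTRODUCTION

A route-guidance system can reduce congestion only if drivers follow it, and they are unlikely to do so if others making the same trip arrive much earlier. The natural design problem is therefore to minimize the total travel time subject to a bound $\varphi$ on the ratio between the travel times of users of one origin–destination (OD) pair. Jahn et al. [13] avoided this nonconvex constraint by imposing it on fixed estimates of the travel times, called normal lengths. Schulz and Stier-Moses [19] analyzed the resulting system. They showed that its unfairness is at most $p+1$ for polynomial latencies of degree $p$. They also showed that, with equilibrium travel times as normal lengths, it never costs more than a user equilibrium. Neither guarantee depends on the tolerance. The question behind both papers remained open: how good a compromise between efficiency and fairness can a polynomial-time system guarantee?

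One guarantee comes from work on approximate equilibria [5, 7]. There is always a flow of unfairness at most $\varphi$ whose cost is within a factor $\rho^\varphi$ of the system optimum, and a convex program finds it. This factor is attained on networks with two arcs, but those networks have no good fair flow at all. They do not tell us what an algorithm can achieve when such a flow exists. Basu et al. [3] proved that exact optimization is NP-hard and asked for approximation algorithms with near-optimal cost. To our knowledge, even an approximation scheme had not been ruled out.

We show that $\rho^\varphi$ is the exact approximation threshold for polynomials with nonnegative coefficients of any fixed degree, whenever $\varphi\ge\sqrt2$. More precisely, for every $\beta$ with $1<\beta<\rho^\varphi$, it is NP-hard to distinguish between the following two cases:

* some system optimum sends all users of each OD pair along one path, and is thus perfectly fair;
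* every flow of unfairness at most $\varphi$ costs more than $\beta$ times the system optimum.

For the quartic functions used by traffic planners, $\varphi\ge1.38$ suffices. For example, suppose that a perfectly fair system optimum exists and that travel times are allowed to differ by 40%. A total travel time 71% above the optimum can then be guaranteed in polynomial time, whereas guaranteeing 70% is NP-hard. The hardness bound is not specific to polynomials. It holds for every standard class of latency functions, as defined in Section 2, when $\varphi\ge2$. Our instances have many OD pairs, and we do not determine the exact threshold for tolerances close to one.

Section 2 introduces the model, reviews the price of fairness, and examines the instances on which it is attained. Section 3 contains the main construction. It produces networks in which it is NP-hard to decide whether traffic can be concentrated on a subset of the roads or must be spread almost evenly. Section 4 derives the threshold, and then treats small tolerances, normal lengths, and stricter notions of fairness.

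## 2. PRELIMINARIES

An instance consists of a directed graph $G=(N,A)$, a set $K$ of OD pairs with demands $d_k>0$, and a latency function $\ell_a$ for each arc. Let $\mathcal P_k$ be the set of simple paths of OD pair $k$. A feasible flow $f$ distributes $d_k$ over $\mathcal P_k$ for every $k$. We write $f_a$ for the load of arc $a$ and $\ell_P(f):=\sum_{a\in P}\ell_a(f_a)$ for the travel time of a path. The cost of $f$ is $C(f):=\sum_a f_a\ell_a(f_a)$. A *system optimum* $f^{\rm SO}$ is a feasible flow of minimum cost.

For a latency function $\ell$, put $c(x):=x\ell(x)$ and $\ell^*(x):=c'(x)=\ell(x)+x\ell'(x)$. We call a class $\mathcal L$ *standard* if

* it contains all nonnegative constants, and
* each $\ell\in\mathcal L$ is a nondecreasing, continuously differentiable map $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for which $c$ is convex.

All classes in this article are standard. The main example is the class $\mathcal L_p$ of polynomials of degree at most $p$ with nonnegative coefficients, where $p\ge1$.

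A *user equilibrium* is a feasible flow that uses only shortest paths. Equilibria are the minimizers of the convex potential $\sum_a\int_0^{f_a}\ell_a$, and system optima are the equilibria for the functions $\ell^*_a$ [4].

Let $\varphi\ge1$. A feasible flow $f$ is *$\varphi$-fair* if

$$\ell_Q(f)\le\varphi\,\ell_R(f)\tag{2.1}$$

for all $k\in K$ and all $Q,R\in\mathcal P_k$ that carry flow. In the terminology of [19], its unfairness is at most $\varphi$. A *single-path flow*, which uses one path per OD pair, is 1-fair. We study the following problem for fixed $\varphi$ and $\mathcal L$.

**Problem FSO (fair system optimum):**
$$\min\{C(f): f\text{ is feasible and }\varphi\text{-fair}\}.$$

The *constrained system optimum* of [13, 19] is a surrogate for this problem. One fixes normal lengths $\tau_a\geq 0$ and a tolerance factor $\zeta\ge1$. One then minimizes $C$ using only paths whose normal length is at most $\zeta$ times the shortest one for their OD pair. Constraints on experienced travel times have since been treated by mixed-integer programming [1], by interpolating between the equilibrium and system objectives [14], and under an average measure of unfairness [20]. NP-hardness results for exact optimization appear in [3] and, for the related problem of minimizing the maximum latency, in [8].

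We also use a stricter notion. A feasible flow is *strongly $\varphi$-fair* if (2.1) holds for every $Q\in\mathcal P_k$ all of whose arcs carry flow of OD pair $k$, and for every $R\in\mathcal P_k$, used or not. These are the $\varphi$-positive Nash equilibria of [3].

In each hardness result below, the latency functions and demand values come from a fixed finite list, so their encoding is immaterial. For $\mathcal L_p$ and rational $\varphi$, all data can be taken rational.

### 2.1. The Price of Fairness

Define

$$\rho^\varphi(\mathcal L):=\sup\left\{\frac{v\ell(v)}{x\ell(x)+\varphi\,\ell(v)(v-x)}\;:\;\ell\in\mathcal L,\ 0\le x\le v,\ v\ell(v)>0\right\}.\tag{2.2}$$

This value is at least one and may be infinite. For $\varphi=1$ it is the price of anarchy [17]. The definition gives

$$\frac{\varphi}{\varphi'}\,\rho^{\varphi}(\mathcal L)\le\rho^{\varphi'}(\mathcal L)\le\rho^\varphi(\mathcal L)\qquad\text{for }\varphi\le\varphi'.\tag{2.3}$$

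Every $\ell\in\mathcal L_p$ satisfies $\ell(x)\ge(x/v)^p\ell(v)$ for $x\le v$. For $\varphi\le p+1$, the supremum over $\mathcal L_p$ is therefore attained at $\ell(x)=x^p$, $v=1$ and $x=(\varphi/(p+1))^{1/p}$. Thus

$$\rho^\varphi(\mathcal L_p)=\frac1\varphi\left(1-\frac p{p+1}\Big(\frac{\varphi}{p+1}\Big)^{1/p}\right)^{-1}.\tag{2.4}$$

For $\varphi\ge p+1$ the value is one.

Christodoulou, Koutsoupias and Spirakis [7] obtained (2.4) as the price of stability of approximate equilibria. Bonifaci, Salek and Schäfer [5] obtained it with truncated marginal-cost tolls, and Basu et al. [3] applied both approaches to fair routing. More recently, Cheng and Jiang [6] compared the costs of approximate and exact equilibria. The next theorem is the truncated-toll argument, written for an arbitrary standard class. We include it because it is the bound that our hardness result matches.

**Theorem 2.1** (cf. [3, 5, 7]). *Suppose that $\rho^\varphi(\mathcal L)$ is finite. Given an instance with latency functions in $\mathcal L$, let $f$ be a user equilibrium for the functions $\ell_a^\varphi:=\min\{\ell^*_a,\varphi\ell_a\}$. Then $f$ is strongly $\varphi$-fair, and $C(f)\le\rho^\varphi(\mathcal L)\,C(f^{\rm SO})$.*

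**Proof.** The functions $\ell_a^\varphi$ are continuous and nondecreasing, so $f$ exists. Every arc that carries flow of OD pair $k$ is tight for the $\ell^\varphi$-distances from the origin of $k$. Hence, a path $Q\in\mathcal P_k$ made of such arcs is $\ell^\varphi$-shortest. For all $R\in\mathcal P_k$ we get
$$\ell_Q(f)\le\ell_Q^\varphi(f)\le\ell_R^\varphi(f)\le\varphi\ell_R(f).$$

Next, we claim that
$$c(v)\le\rho^\varphi(\mathcal L)\,\big[c(x)+\ell^\varphi(v)(v-x)\big]\qquad\text{for all }\ell\in\mathcal L\text{ and }v,x\ge0.$$
If $x\ge v$ or $\ell^\varphi(v)=\ell^*(v)$, the bracket is at least $c(v)$ because $c$ is convex. Otherwise, the claim follows from (2.2). Put $v=f_a$ and $x=f_a^{\rm SO}$, and sum over all arcs. The result follows because $\sum_a\ell_a^\varphi(f_a)(f_a-f_a^{\rm SO})\le0$ at an equilibrium. ∎

**Corollary 2.2.** *Fix $p$, $\varphi>1$ and $\varepsilon>0$. For rational instances with latency functions in $\mathcal L_p$, a $\varphi$-fair flow of cost at most $(1+\varepsilon)\rho^\varphi(\mathcal L_p)\,C(f^{\rm SO})$ can be computed in polynomial time.*

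**Proof.** Only rounding errors need attention. An OD pair that has a path of identically zero latency is routed along it and ignored. Below, $B$ denotes bounds of the form $2^{\mathrm{poly}(\text{input size})}$ that do not depend on the accuracy $\theta$. In a flow with at most $|A|+1$ paths per pair, each remaining pair uses a path of travel time at least $1/B$. In particular, $C(f^{\rm SO})\ge1/B$ if any pair remains.

Fix a rational $\varphi'\in(1,\varphi)$ with $\varphi/\varphi'<1+\varepsilon$. Approximately minimize the potential of the functions $\ell_a^{\varphi'}$ with the ellipsoid method [11]. Discard cycles, and decompose the flow into at most $|A|$ paths per pair. The *excess* of a path is its $\ell^{\varphi'}$-length minus the shortest such length for its pair.

The functions $\ell_a^{\varphi'}$ are $B$-Lipschitz on the relevant range. In time polynomial in the input size and $\log(1/\theta)$, we can therefore make the flow-weighted sum of excesses at most $\theta^2$. Indeed, if this sum were larger, a small step toward shortest paths would lower the potential by more than the optimization error.

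Paths of excess above $\theta$ now carry at most $\theta$ units in total. Move this flow to one shortest path per pair. Afterward, every used path has excess at most $B\theta$. The proof of Theorem 2.1 gives $\ell_Q(f)\le\varphi'\ell_R(f)+B\theta$ for used paths $Q,R$ of one pair, and $C(f)\le\rho^{\varphi'}(\mathcal L_p)(C(f^{\rm SO})+B\theta)$. By (2.3) and the lower bounds in the first paragraph, an exponentially small $\theta$ suffices. ∎

### 2.2. Tight Instances

Consider a *road* with latency function $\ell$ and a parallel *bypass* with constant latency $M>\varphi\ell(v)$, where $v$ is the demand. A $\varphi$-fair flow cannot use both arcs, so it costs at least $c(v)$. The system optimum costs at most $c(x)+M(v-x)$ for every $x\in[0,v]$. Letting $M$ decrease to $\varphi\ell(v)$ shows that the factor in Theorem 2.1 cannot be improved.

This instance is easy to solve. To obtain a hard one, we take many copies of it and divide the demand on each road into $q$ units of *local traffic*, which may use the bypass, and $v-q$ units of *through traffic*, which may not. As long as the through traffic is spread evenly, fairness prevents the local traffic from splitting. Each copy then costs $c(v)$ or $Mq+c(v-q)$.

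Suppose instead that the through traffic can be rearranged so that each road receives either $q$ units or none. Local users can take the bypass in the first case and the road in the second. No local demand is split, and the average cost per copy is $c(q)+M(v-q)$.

The next lemma shows that these two situations can differ by the full price of fairness, provided that $\varphi$ is not too small. Let $\xi_p$ be the root in $(1/2,1)$ of

$$(p+1)\xi^{p+1}+(1-\xi)^{p+1}=1.\tag{2.5}$$

The root is unique because the left-hand side increases on $[1/2,1]$. Put $\varphi_p:=(p+1)\xi_p^{\,p}$. Equation (2.5) implies $\varphi_p<(p+1)^{1/(p+1)}$. Since $\varphi_1=4/3$ and $\varphi_2=9(7-\sqrt{33})/8<\sqrt2$, we have $\varphi_p<\sqrt2$ for all $p$. Define

$$\varphi_0(\mathcal L):=\begin{cases}\varphi_p&\text{if }\mathcal L=\mathcal L_p,\\ (1+\sqrt5)/2&\text{for any other class of convex functions},\\ 2&\text{otherwise.}\end{cases}$$

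**Lemma 2.3.** *Let $\varphi\ge\varphi_0(\mathcal L)$ and $1<\beta<\rho^\varphi(\mathcal L)$. There are $\ell\in\mathcal L$ and rational numbers $v/2<q<v$ such that $M:=\ell^*(q)$ satisfies $M>\varphi\ell(v)$ and*

$$\min\{c(v),\,Mq+c(v-q)\}>\beta\,\big(c(q)+M(v-q)\big).\tag{2.6}$$

**Proof.** By (2.2) and continuity, there are $\ell\in\mathcal L$ and a rational $v$ for which the convex function $F(x):=c(x)+\varphi\ell(v)(v-x)$ has minimum less than $c(v)/\beta$ on $[0,v]$. For $\mathcal L_p$, take $\ell(x)=x^p$ and $v=1$. Let $x_0$ be the largest minimizer. Both $F(0)$ and $F(v)$ are at least $c(v)$, so $0<x_0<v$. Consequently, $\ell^*(x_0)=\varphi\ell(v)$, and $\ell^*(q)>\varphi\ell(v)$ for $q\in(x_0,v)$. We claim that

$$x_0\ge v/2\qquad\text{and}\qquad\varphi\ell(v)x_0+c(v-x_0)\ge c(v).\tag{2.7}$$

First, let $\varphi\ge2$. The inequality $\varphi\ell(v)(v-x_0)\le F(x_0)<v\ell(v)$ gives $x_0>v/2$. Hence $\varphi x_0\ge v$, and (2.7) holds.

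Second, let $\ell$ be convex and $\varphi\ge(1+\sqrt5)/2$. Then
$$\ell(x_0)+x_0\ell'(x_0)=\varphi\ell(v)\ge\varphi\ell(x_0)+\varphi(v-x_0)\ell'(x_0).$$
Here $\ell'(x_0)>0$, because $\varphi\ell(v)>\ell(x_0)$. It follows that $x_0\ge\varphi v/(1+\varphi)\ge v/2$. Moreover, $\varphi x_0\ge\varphi^2v/(1+\varphi)\ge v$, and (2.7) holds.

Finally, let $\mathcal L=\mathcal L_p$ and $\varphi\ge\varphi_p$. Then $\varphi=(p+1)x_0^p$ and $x_0\ge\xi_p$, so (2.7) follows from (2.5).

Now let $q$ decrease to $x_0$ through rational values. By (2.7), the left-hand side of (2.6) tends to $c(v)$. The right-hand side tends to $\beta F(x_0)<c(v)$. ∎

## 3. THROUGH TRAFFIC

In this section, we construct the through traffic described above. Latency functions play no role here.

**Theorem 3.1.** *Fix a rational $\sigma\in(0,1)$ and numbers $h,\varepsilon>0$. Given a 3SAT formula, one can construct in polynomial time an acyclic network with $n$ node-disjoint distinguished arcs, called roads, and OD pairs of equal demand, with the following properties.*

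1. *Every pair has its own origin, which no arc enters, and its own destination, which no arc leaves. Its paths are arc-disjoint, their number is bounded by a constant, and they all contain the same number of roads.*
2. *There is a single-path flow whose road loads lie in $[0,h]$ and have average $\sigma h$. If the formula is satisfiable, this flow can be chosen with all road loads in $\{0,h\}$.*
3. *If the formula is unsatisfiable, the road loads $b_a$ of every feasible flow satisfy $\frac1n\sum_a|b_a-\sigma h|\le\varepsilon$.*

We combine Label Cover with a product set system, following Feige's reduction for set cover [10]. Paccagnan and Gairing [15] used this combination for atomic congestion games, where minimizing the total cost is already hard. Two further matters arise here. Flows are fractional, and paths that share an arc can be spliced into new, unintended paths. We prevent splicing by making many copies of each road and each OD pair, and connecting them according to a graph without short cycles.

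### 3.1. Permutations without Short Cycles

The copies must be connected so that each road sees a representative sample of the OD pairs. The next lemma provides a connection pattern with both properties. Its proof uses standard tools: a union bound, and edge exchanges of the kind used to construct graphs of large girth [9]. We write $[m]:=\{1,\dots,m\}$.

**Lemma 3.2.** *Let $T$ be a finite set, $\eta>0$ and $D:=\lceil16/\eta^2\rceil$. For every integer $g\ge2$, there are an integer $m$ and permutations $\psi_{t,r}$ of $[m]$, for $t\in T$ and $r\in[D]$, with the following properties.*

*(a) For every $t\in T$ and every $F:[m]\to[0,1]$ with average $\bar F$,*
$$\frac1m\sum_{z\in[m]}\Big|\frac1D\sum_{r\in[D]}F(\psi_{t,r}^{-1}(z))-\bar F\Big|\le\eta.$$

*(b) Let $\Gamma$ be the bipartite multigraph on two copies of $[m]$ that joins $y$ on the left to $\psi_{t,r}(y)$ on the right, for all $y,t,r$. Then $\Gamma$ has no cycle of length at most $g$. Two parallel edges count as a cycle.*

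**Proof.** For $Y,Z\subseteq[m]$, put
$$\delta_t(Y,Z):=\frac1D\sum_r|\psi_{t,r}(Y)\cap Z|-\frac{|Y||Z|}m.$$
The left-hand side of (a) is convex in $F$, so it is maximized by the indicator function of some set $Y$. For such a function it equals $\frac2m\max_Z\delta_t(Y,Z)$, because the terms inside the absolute values sum to zero. Thus (a) holds if $\delta_t(Y,Z)\le\eta m/2$ for all $t,Y,Z$.

Choose the permutations independently and uniformly at random. Each $X=|\psi_{t,r}(Y)\cap Z|$ is hypergeometric, so $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2m/8}$ by Hoeffding's bound for sampling without replacement [12]. Taking $\lambda=\eta$, we obtain
$$\Pr[\delta_t(Y,Z)>\eta m/4]\le e^{-D\eta^2m/8}\le e^{-2m}.$$
There are $|T|4^m$ triples $(t,Y,Z)$. With probability tending to one as $m$ grows, all of them satisfy $\delta_t(Y,Z)\le\eta m/4$.

Call a cycle *short* if its length is at most $g$. The expected number of cycles of length $s\le g$ is at most $(m|T|D)^s(m-g)^{-s}$. By Markov's inequality, there is a constant $c_0$ such that, for all large $m$, some outcome has at most $c_0$ short cycles and satisfies all the bounds $\delta_t(Y,Z)\le\eta m/4$.

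We remove the short cycles one at a time. Take an edge $yz$ on a short cycle. Degrees are bounded and $m$ is large, so the same permutation has an edge $y'z'$ at distance more than $g$ from all short cycles. Replace these two edges by $yz'$ and $y'z$.

This creates no short cycle. A short cycle through exactly one new edge would contain an old path of length less than $g$ between $\{y,z\}$ and $\{y',z'\}$. A short cycle through both new edges would contain either such a path, or an old path from $y'$ to $z'$ that formed a short cycle with $y'z'$. Both possibilities contradict the choice of $y'z'$.

Hence, (b) holds after at most $c_0$ exchanges. Each exchange alters $\delta_t(Y,Z)$ by at most two, so (a) holds as well when $m$ is large. ∎

### 3.2. The Network

An instance of *Label Cover* consists of a bipartite graph $(U,W,E)$, label sets $I$ and $J$, and maps $\pi_e:I\to J$ for $e\in E$. A labeling assigns $i_u\in I$ to each $u\in U$ and $j_w\in J$ to each $w\in W$. It satisfies the edge $e=uw$ if $\pi_e(i_u)=j_w$. We use the following consequence of the PCP theorem and parallel repetition.

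**Theorem 3.3** ([2, 10, 16]). *For every $\kappa>0$, there is a polynomial-time reduction from 3SAT to Label Cover such that each side of the graph is regular, and the degrees and label sets depend only on $\kappa$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\kappa$ of the edges.*

**Proof of Theorem 3.1.**

*Parameters.* Apply Theorem 3.3 with $\kappa:=(\varepsilon/h)^2$, and let $\Delta$ be the degree of the vertices in $W$. Color the edges greedily with a constant number of colors so that adjacent edges have different colors. Let $\chi(e)$ be the color of $e$.

Write $\sigma=\sigma_1/\sigma_2$ with positive integers $\sigma_1,\sigma_2$, and put $\Omega:=[\sigma_2]^J$. A label $j\in J$ *hits* $\omega\in\Omega$ if $\omega_j\le\sigma_1$. For uniformly random $\omega$, different labels hit independently, each with probability $\sigma$.

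Let $T$ be the set of triples consisting of a color, an element of $\Omega$ and a label in $I$. Set
$$\eta:=\frac{\varepsilon}{2h|I|},\qquad D:=\lceil16/\eta^2\rceil,\qquad\Lambda:=(|T|D)^2,\qquad g:=2\Lambda.$$
Take $m$ and the permutations from Lemma 3.2. They do not depend on the formula, so the reduction is deterministic.

*Roads and routes.* The roads are the triples $(w,\omega,z)\in W\times\Omega\times[m]$. The OD pairs are indexed by $(u,y)\in U\times[m]$, and each has demand $h/(\Delta D)$. Pair $(u,y)$ has one *route* for each label $i\in I$. This route consists of the roads

$$\big(w,\ \omega,\ \psi_{t,r}(y)\big)\quad\text{with}\quad e=uw\in E,\ \ \pi_e(i)\text{ hitting }\omega,\ \ r\in[D],\ \ t=(\chi(e),\omega,i).\tag{3.1}$$

Let $H$ be the bipartite multigraph between OD pairs and roads that has one edge for each choice of $(y,i,e,\omega,r)$ in (3.1). Map $H$ to $\Gamma$ by sending $(u,y)$ to $y$, sending $(w,\omega,z)$ to $z$, and sending each edge to the corresponding edge of $\psi_{t,r}$.

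At any vertex of $H$, the index $(t,r)$ determines the incident edge, because the color determines $e$ and $\psi_{t,r}$ is a bijection. A cycle of $H$ is therefore mapped to a closed walk in $\Gamma$ that never immediately reverses an edge. Such a walk contains a cycle. It follows that $H$ has no cycle of length at most $g$.

In particular, $H$ has no parallel edges. The routes of pair $(u,y)$ are thus pairwise disjoint, and each contains $\deg(u)\,\sigma|\Omega|D$ roads.

All degrees in $H$ are at most $|T|D$. We can therefore greedily give each road a *level* in $[\Lambda]$ so that roads adjacent to a common OD pair have different levels. Represent each road by an arc with its own two endpoints, and give each OD pair its own origin and destination. For each route, add new arcs, called *connectors*, that lead from the origin through the roads of the route, in order of increasing level, to the destination. The resulting network is acyclic.

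*There are no other paths.* Consider a path of OD pair $k$. It traverses roads $a_1,\dots,a_s$ of increasing level, so $s\le\Lambda$. Its connectors belong to routes of some pairs $k_0,k_1,\dots,k_s$, where $k_0=k_s=k$. Then
$$k_0,\ a_1,\ k_1,\ \dots,\ a_s,\ k_s$$
is a closed walk in $H$ of length at most $g$ that visits each of its roads once. If $k_{\nu-1}\ne k_\nu$ for some $\nu$, the rest of the walk joins these two vertices while avoiding $a_\nu$. This yields a cycle of length at most $g$, which is impossible. Hence, all connectors of the path belong to $k$. Since the routes of $k$ are disjoint, the path is one of them. This proves property 1.

*Loads.* Given a feasible flow, let $F_{u,i}(y)$ be the fraction of the demand of $(u,y)$ that takes route $i$. Let $\bar F_{u,i}$ be its average over $y$. With $t$ as in (3.1), the load of a road is

$$b(w,\omega,z)=\frac h\Delta\sum_{e=uw}\ \sum_{i:\ \pi_e(i)\text{ hits }\omega}\ \frac1D\sum_{r}F_{u,i}\big(\psi_{t,r}^{-1}(z)\big).\tag{3.2}$$

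Replacing the innermost average by $\bar F_{u,i}$ turns this expression into

$$\bar b(w,\omega):=h\sum_{j\text{ hits }\omega}\mu_w(j),\qquad\text{where}\quad\mu_w(j):=\frac1\Delta\sum_{e=uw}\ \sum_{i:\ \pi_e(i)=j}\bar F_{u,i}.$$

Each $\mu_w$ is a probability distribution on $J$. Thus $\bar b(w,\omega)$ lies in $[0,h]$. Over uniformly random $\omega$, it has mean $\sigma h$ and variance

$$h^2\sigma(1-\sigma)\sum_j\mu_w(j)^2\le\frac{h^2}4\sum_j\mu_w(j)^2.\tag{3.3}$$

To prove property 2, take any labeling and send each pair $(u,y)$ along route $i_u$. The functions $F_{u,i}$ are then constant, so $b=\bar b$. If the labeling satisfies all edges, each $\mu_w$ is concentrated on $j_w$, and all loads lie in $\{0,h\}$.

To prove property 3, take any feasible flow. Label the vertices independently at random, giving $u$ the label $i$ with probability $\bar F_{u,i}$, and $w$ the label $j$ with probability $\mu_w(j)$. The expected fraction of satisfied edges is
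$$\frac1{|W|}\sum_w\sum_j\mu_w(j)^2.$$
If the formula is unsatisfiable, this is at most $\kappa$. By (3.3) and the Cauchy–Schwarz inequality, the average of $|\bar b-\sigma h|$ over all roads is then at most $h\sqrt\kappa/2=\varepsilon/2$. By (3.2) and Lemma 3.2(a), the average of $|b-\bar b|$ is at most $h|I|\eta=\varepsilon/2$. Adding the two bounds completes the proof. ∎

## 4. APPROXIMABILITY

We now add local traffic to the network of Theorem 3.1. Fix $\ell\in\mathcal L$ and numbers $q,M>0$. For each road $a$, create an OD pair of demand $q$ with new terminals $s_a$ and $t_a$. Add connectors from $s_a$ to the tail of $a$ and from the head of $a$ to $t_a$, and add a bypass from $s_a$ to $t_a$. Roads have latency $\ell$, bypasses have latency $M$, and connectors have latency zero.

Each local pair has exactly two paths. The through pairs gain no paths, because no arc enters $s_a$ and no arc leaves $t_a$. If road $a$ carries $b_a$ units of through traffic and $x_a\in[0,q]$ units of local traffic, then

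$$C(f)=\sum_{\text{roads }a}\big[c(b_a+x_a)+M(q-x_a)\big].\tag{4.1}$$

### 4.1. The Threshold

We first make the comparison of Section 2.2 precise.

**Lemma 4.1.** *Let $\varphi\ge1$ and $\ell\in\mathcal L$. Let $v/2<q<v$ be rational, and suppose that $M>\varphi\ell(v)$ and $\beta>1$ satisfy (2.6). Given a 3SAT formula, one can construct in polynomial time an instance of the above form with $n$ roads such that, for $C_0:=n\big(c(q)+M(v-q)\big)$, the following statements hold.*

1. *If the formula is satisfiable, some single-path flow has cost $C_0$.*
2. *If the formula is unsatisfiable, every $\varphi$-fair flow costs more than $\beta C_0$.*
3. *If $M=\ell^*(q)$, then $C(f^{\rm SO})=C_0$ in both cases.*

**Proof.** By continuity, there is a positive $\theta<\min\{1,v-q\}$ such that $M>\varphi\ell(v+\theta)$ and

$$(1-\theta)\min\{c(v-\theta),\ Mq+c(v-q-\theta)\}>\beta\big(c(q)+M(v-q)\big).\tag{4.2}$$

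Apply Theorem 3.1 with $h=q$, $\sigma=(v-q)/q$ and $\varepsilon=\theta^2$, and add the local traffic. Note that $\sigma h=v-q$.

Route the through traffic as in property 2 of Theorem 3.1, and put $x_a:=q-b_a$. Every road then has load $q$, and (4.1) equals $C_0$. If the formula is satisfiable, we may take $b_a\in\{0,q\}$ for all roads, so that no local pair is split. This proves statement 1.

Suppose that $M=\ell^*(q)$. Under the flow just defined, both paths of a local pair have $\ell^*$-length $M$. The paths of a through pair also have equal $\ell^*$-lengths, because they contain equally many roads. The flow is therefore a system optimum, whether or not the formula is satisfiable. This proves statement 3.

Finally, let the formula be unsatisfiable, and consider a $\varphi$-fair flow. By property 3 and Markov's inequality, at least $(1-\theta)n$ roads satisfy $|b_a-(v-q)|\le\theta$. Such a road has travel time at most $\ell(v+\theta)<M/\varphi$. Its local pair cannot use both paths, so $x_a\in\{0,q\}$. Its term in (4.1) is thus at least $c(v-\theta)$ or at least $Mq+c(v-q-\theta)$. All other terms are nonnegative, and statement 2 follows from (4.2). ∎

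We can now state the main result.

**Theorem 4.2.** *Let $\mathcal L$ be a standard class, $\varphi\ge\varphi_0(\mathcal L)$ and $1<\beta<\rho^\varphi(\mathcal L)$. For multicommodity instances with latency functions in $\mathcal L$, it is NP-hard to distinguish between the following cases:*

*(a) some system optimum is a single-path flow, and hence 1-fair;*

*(b) every $\varphi$-fair flow costs more than $\beta\,C(f^{\rm SO})$.*

*This holds even for acyclic networks in which each OD pair has a bounded number of paths and all nonconstant latency functions are identical.*

**Proof.** Apply Lemma 4.1 with the parameters given by Lemma 2.3. ∎

**Corollary 4.3.** *Let $\varphi_p\le\varphi<p+1$. Problem FSO with latency functions in $\mathcal L_p$ can be approximated in polynomial time within every constant factor larger than (2.4). Unless P = NP, it cannot be approximated in polynomial time within any constant factor smaller than (2.4).*

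**Proof.** The first statement follows from Corollary 2.2, because $C(f^{\rm SO})$ is a lower bound on the optimal value. For the second, consider the instances in the proof of Theorem 4.2. A $\beta$-approximation returns a flow of cost at most $\beta C_0$ exactly in case (a). ∎

Case (a) does not involve $\varphi$. An algorithm thus cannot improve on the trade-off of Theorem 2.1 in this range even if it is only compared with the best perfectly fair flow. The difficulty lies neither in enumerating paths nor in finding the optimal road loads, which all equal $q$. It lies in deciding which OD pairs should supply those loads.

The constant latencies are not essential for Corollary 4.3. The instances have $O(n)$ arcs, all with bounded loads. Adding $\delta(1+x^p)$ to every latency function therefore changes costs by $O(\delta n)$ and local travel times by $O(\delta)$. Single-path flows remain 1-fair, and the inequalities used for statement 2 of Lemma 4.1 are strict. For small $\delta>0$ the gap persists. Hence, the threshold is the same when all latencies have the form $\alpha_0+\alpha_1x^p$ with $\alpha_0,\alpha_1>0$, as is customary in traffic planning.

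### 4.2. Small Tolerances

Below $\varphi_0(\mathcal L)$, inequality (2.7) may fail. It can then pay to send all local traffic along the bypass even when the through traffic is spread evenly. We do not obtain the exact threshold in this range, but the loss is limited.

**Corollary 4.4.** *Let $1\le\varphi<\varphi_0:=\varphi_0(\mathcal L)$. The conclusion of Theorem 4.2 holds for all $\beta$ with $1<\beta<\rho^{\varphi_0}(\mathcal L)$, and $\rho^{\varphi_0}(\mathcal L)\ge(\varphi/\varphi_0)\,\rho^\varphi(\mathcal L)$.*

**Proof.** Every $\varphi$-fair flow is $\varphi_0$-fair. Apply Theorem 4.2 with tolerance $\varphi_0$, and use (2.3). ∎

For polynomials, the loss is at most $\varphi_p<(p+1)^{1/(p+1)}$. The hardness factor is therefore $(1-O(\log p/p))\,\rho^\varphi(\mathcal L_p)$ as $p$ grows, uniformly in $\varphi\ge1$. Table 1 lists the values for low degrees.

TABLE 1. Bounds for polynomials of degree $p$, rounded to three decimals.

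| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\varphi_p$ (the threshold is exact from here on) | 1.333 | 1.412 | 1.406 | 1.378 |
| $\rho^{\varphi_p}(\mathcal L_p)$ (hardness for all $\varphi\le\varphi_p$) | 1.125 | 1.305 | 1.511 | 1.726 |
| $\rho^1(\mathcal L_p)$ (price of anarchy) | 1.333 | 1.626 | 1.896 | 2.151 |

Lemma 4.1 gives slightly larger factors if the single-path flow is not required to be a system optimum. Take $v=1$ and $\ell(x)=x^p$. For $p=1$ and $\varphi<5/4$, the choice $q=3/4$, $M=5/4$ rules out every factor below $8/7$. For $p=4$ and $\varphi<1.3$, the choice $q=0.77$, $M=1.3$ rules out the factor $1.75$.

### 4.3. Normal Lengths

Schulz and Stier-Moses [19] compared two choices of normal lengths, and one may hope to compute the best choice for each instance. This is intractable even when a perfect choice exists.

**Corollary 4.5.** *Let $\mathcal L$, $\varphi$ and $\beta$ be as in Theorem 4.2 or Corollary 4.4, and fix a tolerance factor $\zeta\ge1$. It is NP-hard to distinguish between the following cases:*

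*(a) for some positive normal lengths, the constrained system optimum is unique, 1-fair, and a system optimum;*

*(b) for all normal lengths, every constrained system optimum fails to be $\varphi$-fair or costs more than $\beta\,C(f^{\rm SO})$.*

**Proof.** Use the same instances. Case (b) is immediate. In case (a), take the single-path system optimum. Give normal length $\zeta|A|+1$ to each unused arc that leaves an origin, and normal length one to all other arcs. The used path of a pair has normal length at most $|A|$. Every other path of that pair begins with an unused arc, because origins are not shared and the paths of a pair are arc-disjoint. Hence, only the used paths are allowed. ∎

### 4.4. Stricter Notions of Fairness

Let $\gamma(\mathcal L)$ be the smallest value, possibly infinite, such that $\ell^*\le\gamma(\mathcal L)\,\ell$ for all $\ell\in\mathcal L$. For example, $\gamma(\mathcal L_p)=p+1$. A cheapest strongly $\varphi$-fair flow is a user equilibrium when $\varphi=1$. By the first part of Theorem 2.1, it is a system optimum when $\varphi\ge\gamma(\mathcal L)$. Basu et al. [3] left the complexity of the intermediate cases open. We show that all of them are hard to approximate.

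**Theorem 4.6.** *Let $\mathcal L$ be a standard class and $1<\varphi<\gamma(\mathcal L)$. There is a constant $\beta>1$ such that, given a multicommodity instance with latency functions in $\mathcal L$ and a number $C_0$, it is NP-hard to distinguish between the following cases:*

*(a) some strongly $\varphi$-fair single-path flow costs at most $C_0$;*

*(b) every $\varphi$-fair flow costs more than $\beta C_0$.*

**Proof.** Choose $\ell\in\mathcal L$ and a rational $v>0$ with $\ell^*(v)>\varphi\ell(v)$. Then $\ell'(v)>0$ and $\ell(v)>0$. Put $M:=\varphi\ell(v)$. Every rational $q<v$ that is close enough to $v$ satisfies
$$\varphi\ell(q)\ge\ell(v),\qquad Mq\ge c(v),\qquad c(q)+M(v-q)<c(v),$$
where the last inequality uses $c'(v)>M$. Fix such a $q$, and put $\sigma:=1-q/v$ and
$$\bar c:=\sigma c(v)+(1-\sigma)\big(c(q)+M(v-q)\big)<c(v).$$
Choose $\beta>1$ and a small $\theta>0$ with $(1-\theta)c(v-\theta)>\beta\bar c$. Apply Theorem 3.1 with $h=v$ and $\varepsilon=\theta^2$, add the local traffic, and set $C_0:=n\bar c$.

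Suppose that the formula is satisfiable. Route the through traffic so that $b_a\in\{0,v\}$ for all roads. Send a local pair along its bypass if $b_a=v$, and along its road otherwise. The cost is
$$n\big[\sigma(c(v)+Mq)+(1-\sigma)c(q)\big]=C_0,$$
because $\sigma q=(1-\sigma)(v-q)$.

Every road has travel time $\ell(v)$ or $\ell(q)\ge\ell(v)/\varphi$. Hence, the travel times of all paths of a through pair are within a factor $\varphi$ of each other. A local pair on its bypass takes exactly $\varphi$ times as long as it would on its road. A local pair on its road uses a shortest path. Since each pair uses a single path, the flow is strongly $\varphi$-fair.

Suppose that the formula is unsatisfiable, and consider a $\varphi$-fair flow. At least $(1-\theta)n$ roads satisfy $b_a\ge v-q-\theta$. We bound the term of such a road in (4.1).

* If $x_a=q$, it is at least $c(v-\theta)$.
* If $x_a=0$, it is at least $Mq\ge c(v)$.
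* If $0<x_a<q$, fairness requires $\ell(b_a+x_a)\ge M/\varphi=\ell(v)$. As $\ell$ is nondecreasing and $\ell'(v)>0$, this forces $b_a+x_a\ge v$. The term is again at least $c(v)$.

The total cost is therefore at least $(1-\theta)\,n\,c(v-\theta)>\beta C_0$. ∎

The theorem applies to every notion that lies between strong fairness and fairness. This includes the usual approximate equilibria [6, 7] and the positive-path unfairness of Jalota et al. [14]. Unless P = NP, none of the corresponding optimization problems has a polynomial-time approximation scheme for $\mathcal L_p$ and $1<\varphi<p+1$.

## 5. SUMMARY AND CONCLUSION

The price of fairness measures how much efficiency is lost on networks that have no good fair flow. We have shown that the same number limits polynomial-time guidance on networks where fairness costs nothing, unless P = NP. This holds for polynomials when $\varphi\ge\varphi_p$, for standard classes of convex functions when $\varphi\ge(1+\sqrt5)/2$, and for all standard classes when $\varphi\ge2$. In these ranges, no polynomial-time method, and in particular no efficient calibration of normal lengths, has a better worst-case guarantee than an equilibrium with truncated marginal costs.

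Several questions remain. We do not know the exact threshold for $\varphi<\varphi_0(\mathcal L)$. For affine latencies and $\varphi=1$, our hardness factor is $8/7$, while the user equilibrium guarantees $4/3$. Theorem 4.6 does not identify the best factor for the stricter notions of fairness. Finally, our networks have many OD pairs and little resemblance to road maps, so better guarantees may be possible for a bounded number of OD pairs or for planar networks.
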